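\documentclass[11pt]{article}

\usepackage[ruled]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\SetArgSty{textrm}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Selfish Knapsack Without Risk Neutrality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the selfish knapsack problem of Feigenbaum and Johnson, an agent may hide some of her items in order to get more of her own value packed. We study randomized mechanisms under which hiding does not pay, whatever the agent's attitude to risk. These include all universally strategyproof mechanisms. We prove that no such mechanism has an approximation ratio below $\frac32$, even with two agents and even if every item's value equals its size. The previous lower bound was about $1.09$. It follows that the $\frac32$-approximate mechanism of Cembrano, Klimm and Knaack for unit densities is optimal in this class, for any number $n\ge2$ of agents. For two agents with arbitrary values and sizes, we match the bound with a new universally strategyproof mechanism. When only one known agent can hide items, we show that the optimal ratio in this class is exactly $1+\frac1e\approx1.368$, so a second manipulative agent strictly raises the ratio. Our lower bounds do not cover mechanisms that are strategyproof only in expectation.
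\end{abstract}

\section{Introduction}

Suppose that a funding agency divides a fixed budget among projects proposed by several laboratories. Every project has a cost and a value. The agency wants to maximize the total value funded, while each laboratory counts only its own projects. The agency can assess the proposals it receives, but it cannot see those left in a drawer, and a laboratory may withhold a cheap project so that a more valuable and more expensive one is funded. This is the understating model of the selfish knapsack problem of Feigenbaum and Johnson \cite{FJ}. The goal is a mechanism that gives no reason to hide items and still approximates the optimum well.

For a randomized mechanism, the meaning of ``no reason to hide'' depends on how agents compare lotteries. The definition in \cite{FJ} compares expected values, and so it assumes that agents are risk neutral. The assumption matters even on very small instances.

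\begin{example}
The two-agent mechanism EQUAL-UTILITY of \cite{FJ} has ratio about $1.522$. When the agents' stand-alone optima are close enough, as they are here, it picks the best lottery that gives both agents the same expected value. Let every item fill the whole knapsack. Agent $1$ owns two items, of values $1$ and $\frac32$, and agent $2$ owns one item of value $1$. If agent $1$ is truthful, her better item is packed with probability $\frac25$, and otherwise she gets nothing. If she hides it, her other item is packed with probability $\frac12$. Hiding lowers her expected value. But if her utility is the square root of her packed value, hiding pays, since $\frac25\sqrt{3/2}<\frac12$.
\end{example}

There are two standard ways to remove the assumption. A mechanism is \emph{SD-strategyproof} if the truthful outcome stochastically dominates the outcome of every deviation, a requirement that goes back to Gibbard \cite{Gibbard}. It is \emph{universally strategyproof} if it is a lottery over deterministic strategyproof mechanisms \cite{NR}. The second property implies the first. We ask how far the guarantees of \cite{FJ} can be improved by mechanisms of these kinds. All our lower bounds assume only the weaker property, and all our mechanisms have the stronger one.

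The problem belongs to approximate mechanism design without money \cite{PT}. Dughmi and Ghosh \cite{DG} studied agents who hide options in assignment problems, and Chen, Gravin and Lu \cite{CGL} gave a constant-factor knapsack mechanism that is strategyproof in expectation. Besides EQUAL-UTILITY, Feigenbaum and Johnson \cite{FJ} gave the deterministic mechanism PACIFY-THE-LIAR for ``one bad apple,'' the case in which all agents but one are honest. Its ratio is $\phi=\frac{1+\sqrt5}{2}$, which is optimal among deterministic mechanisms. They also proved a lower bound of $\frac{5\sqrt5-9}{2}\approx1.09$ for randomized mechanisms. Their lower bounds use one manipulative agent, and they asked whether more such agents force a worse ratio. Cembrano, Klimm and Knaack \cite{CKK} gave universally strategyproof mechanisms for any number of agents, with ratio $2$ in general and $\frac32$ for unit densities, and extended the bound of $1.09$ to unit densities. We know of no larger lower bound for universally strategyproof mechanisms in this model.

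\vskip .1cm\noindent{\bf Contributions.} Our main lower bound is $\frac32$. It holds for two manipulative agents and unit densities, so it closes the gap left in \cite{CKK} for randomized mechanisms with unit densities. The proof uses a chain of instances in which one item of each agent fills the knapsack exactly. Serving one agent in an instance conflicts with serving the other agent in the next instance.

We then match this bound for two agents with arbitrary values and sizes. This improves on EQUAL-UTILITY in both ratio and incentives. The main ingredient is a deterministic strategyproof mechanism whose additive loss is at most half of the larger stand-alone optimum.

Finally, we show that the optimal ratio with one known bad apple is $1+\frac1e$. This answers the question of \cite{FJ} affirmatively for SD-strategyproof and for universally strategyproof mechanisms. Table \ref{tbl} lists the bounds. We do not improve the lower bound for strategyproofness in expectation, and we make no claim of polynomial running time.

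\begin{table}[t]
\centering
\caption{\small Ratios of universally strategyproof mechanisms when agents can hide items. Bold entries are new. The lower bounds also hold for SD-strategyproof mechanisms.}\label{tbl}
\smallskip
\small
\begin{tabular}{c|c|c|c|c}
 & One bad apple & $n=2$ & Unit densities, $n\ge2$ & General, $n\ge3$\\\hline
Previous UB & $1.618$ \cite{FJ} & $2$ \cite{CKK} & $3/2$ \cite{CKK} & $2$ \cite{CKK}\\
Previous LB & $1.09$ \cite{FJ} & $1.09$ \cite{FJ} & $1.09$ \cite{CKK} & $1.09$ \cite{FJ}\\\hline
UB & $\mathbf{1+1/e}$ & $\mathbf{3/2}$ & $3/2$ & $2$\\
LB & $\mathbf{1+1/e}$ & $\mathbf{3/2}$ & $\mathbf{3/2}$ & $\mathbf{3/2}$
\end{tabular}
\end{table}

Section \ref{sec:model} gives the definitions. Sections \ref{sec:split} and \ref{sec:hurdle} present the mechanisms for two agents and for one bad apple. Section \ref{sec:lb} proves the lower bounds, and can be read directly after Section \ref{sec:model}. Section \ref{sec:future} lists open problems.

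\section{Model}\label{sec:model}

The knapsack has capacity $1$, and there are $n\ge2$ agents. An item $a$ has a size $s(a)\in(0,1]$ and a value $v(a)>0$, and we extend $s$ and $v$ additively to sets. Agent $i$ owns a finite set $X_i$ of items, whose sizes and values are arbitrary unless stated otherwise. These sets are disjoint, and ${\bf X}=(X_1,\ldots,X_n)$ is called a profile. It has \emph{unit densities} if $v(a)=s(a)$ for all its items. A \emph{bundle} of agent $i$ is a subset of $X_i$ of size at most $1$. For a finite set $A$ and $t\in[0,1]$, let
\[
w(A,t)=\max\{v(S):S\subseteq A,\ s(S)\le t\}.
\]
The optimal value of a profile is $V^*=w(\bigcup_iX_i,1)$.

A \emph{manipulative} agent may report any subset of her items, and an \emph{honest} agent reports all of them. Agents are manipulative unless stated otherwise. In the \emph{one-bad-apple} environment, it is known that only agent $1$ is manipulative.

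A mechanism $f$ maps each reported profile to a possibly random set of reported items of total size at most $1$. The value of this set is the \emph{welfare}. We write $u_i({\bf X})=v(f({\bf X})\cap X_i)$ for the value that agent $i$ receives when ${\bf X}$ is reported. The mechanism is \emph{$\alpha$-approximate} if its expected welfare is at least $V^*/\alpha$ on every profile.

\begin{definition}
A mechanism is \emph{SD-strategyproof} if for every profile ${\bf X}$, every manipulative agent $i$, every $R_i\subseteq X_i$ and every real $z$,
\[
\Pr[u_i({\bf X})\ge z]\ \ge\ \Pr[u_i({\bf X}_{-i},R_i)\ge z].
\]
A deterministic mechanism with this property is called \emph{strategyproof}. A mechanism is \emph{universally strategyproof} if it draws a deterministic strategyproof mechanism, independently of the reports, and runs it.
\end{definition}

SD-strategyproofness says exactly that truthful reporting maximizes $\mathbb{E}[\psi(u_i)]$ for every nondecreasing function $\psi$. Strategyproofness in expectation asks this only for the identity function. A universally strategyproof mechanism is SD-strategyproof, since the inequality holds for each draw.

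\section{The SPLIT-OR-SWEEP Mechanism}\label{sec:split}

In this section $n=2$, and $i'$ denotes the agent other than $i$. Write $w_i(t)=w(X_i,t)$, $Z_i=w_i(1)$ and $M=\max\{Z_1,Z_2\}$. The agent with the larger $Z_i$ is \emph{strong}, with ties going to agent $1$. The other agent is \emph{weak}.

Our mechanism mixes two deterministic ones. The first, SWEEP, packs a most valuable bundle of the strong agent, and so has welfare $M$. It is strategyproof: the strong agent gets the most she can, and the weak agent cannot become strong by hiding items.

The second, SPLIT, will have welfare at least $V^*-M/2$. It divides the capacity into two quotas and packs each agent's best bundle within her quota. As in the greedy mechanism of \cite{CKK}, it suffices for strategyproofness that hiding never enlarges an agent's quota. To choose the quotas, we need a measure of the harm done to an agent by a small quota, and this measure must not increase when she hides items.

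\begin{definition}
For $b,r\in[0,1]$, the \emph{exposure} of agent $i$ is
\[
D_i(b,r)=\max\{v(Y)-w(Y,r):Y\subseteq X_i,\ s(Y)\le b\}.
\]
\end{definition}

Thus $D_i(b,r)$ is the most that a bundle of size at most $b$ can lose by being cut down to size $r$.

\begin{lemma}\label{lem:exposure}
The exposure has the following properties.
\begin{enumerate}
\item[(a)] $0\le D_i(b,r)\le w_i(b)$ and $D_i(\frac12,\frac12)=0$. Also, $D_i(b,r)$ does not decrease when $b$ grows or when items are added to $X_i$.
\item[(b)] $w_i(r)\ge w_i(b)-D_i(b,r)$.
\item[(c)] If $b+r\le1$, then $D_i(b,r)\le Z_i-w_i(r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is immediate. For (b), let $Y$ attain $w_i(b)$. Then $w_i(r)\ge w(Y,r)\ge v(Y)-D_i(b,r)$. For (c), let $S$ attain $w_i(r)$ and let $Y$ attain $D_i(b,r)$. The set $S\cup Y$ has size at most $1$, and $S\cap Y$ has size at most $r$. Hence
\[
Z_i\ge v(S)+v(Y)-v(S\cap Y)\ge w_i(r)+v(Y)-w(Y,r)=w_i(r)+D_i(b,r).\qedhere
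\]
\end{proof}

We first choose quotas for a fixed parameter $\mu>0$. Informally, a bundle may take up space if the harm to the other agent is at most $\mu$, and the bundle's value exceeds that harm by at least $\mu$.

\begin{definition}
The \emph{span} of a bundle $B$ is $\sigma(B)=\max\{s(B),\frac12\}$. A bundle $B$ of agent $i$ \emph{passes the test $(\mu,b)$} if
\[
D_{i'}\bigl(b,\,1-\sigma(B)\bigr)\le\min\{\mu,\ v(B)-\mu\}.
\]
It is \emph{$\mu$-justified} if it passes the test $(\mu,\sigma(B))$. The \emph{reach} $b_i^\mu$ of agent $i$ is the largest span of a $\mu$-justified bundle of hers, or $0$ if she has none.
\end{definition}

A reach is either $0$ or at least $\frac12$. By Lemma \ref{lem:exposure}(a), every $\mu$-justified bundle has value at least $\mu$, and every bundle of size at most $\frac12$ and value at least $\mu$ is $\mu$-justified.

\begin{definition}
The \emph{leader} at $\mu$ is the agent $j$ with the larger reach, with ties going to the strong agent. The other agent $k$ is the \emph{follower}. If $b_k^\mu=0$, the leader's quota is $x_j^\mu=1$. Otherwise $x_j^\mu$ is the largest span of a bundle of hers that passes the test $(\mu,b_k^\mu)$. The follower's quota is $x_k^\mu=1-x_j^\mu$.
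\end{definition}

Suppose $b_k^\mu>0$. The leader has a $\mu$-justified bundle of span $b_j^\mu\ge b_k^\mu$, and by Lemma \ref{lem:exposure}(a) it passes the test $(\mu,b_k^\mu)$. So the quotas are well defined, and in all cases
\begin{equation}\label{eq:leader}
x_j^\mu\ge\max\{b_j^\mu,\tfrac12\}.
\end{equation}

\begin{lemma}\label{lem:monotone}
For fixed $\mu$, adding items to $X_i$ does not decrease $x_i^\mu$.
\end{lemma}

\begin{proof}
The addition leaves $D_{i'}$ unchanged and can only increase $D_i$ and $Z_i$. Hence $b_i^\mu$ does not decrease, $b_{i'}^\mu$ does not increase, and agent $i$ stays strong if she was strong.

If $i$ was the leader, she therefore remains the leader. Either the follower's reach is now $0$ and $i$ has quota $1$, or every bundle of $i$ that passed the old test $(\mu,b_{i'}^\mu)$ passes the new one.

If $i$ was the follower and becomes the leader, the claim follows from \eqref{eq:leader}. Suppose finally that she is the follower both times. If her old reach was $0$, so was her old quota. Otherwise, every bundle of $i'$ that passes the new test $(\mu,b_i^\mu)$ passed the old one, so the quota of $i'$ does not grow.
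\end{proof}

We would like to use $\mu=M/2$, but the strong agent can lower $M$ by hiding items. SPLIT, given as Algorithm \ref{alg:split}, therefore grants her the best quota over a range of parameters. Granting an agent what she could obtain by deviating is a familiar idea; see \cite{CKKM} for a recent use with hidden items. The maximum in the algorithm exists, because on a given profile the quotas take finitely many values.

\begin{algorithm}[t]
\SetAlgoNoLine
\KwIn{Sets of items $X_1,X_2$}
\lIf{$X_1=\varnothing$ or $X_2=\varnothing$}{\Return an optimal solution}
$I\leftarrow[\frac12\min\{Z_1,Z_2\},\ \frac12M]$\;
choose $\mu\in I$ to maximize the quota of the strong agent\;
for $i=1,2$, let $S_i$ be a most valuable bundle of agent $i$ of size at most $x_i^\mu$\;
\Return $S_1\cup S_2$\;
\caption{SPLIT}\label{alg:split}
\end{algorithm}

\begin{theorem}\label{thm:split}
For two agents, SPLIT is strategyproof and its welfare is at least $V^*-M/2$.
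\end{theorem}

\begin{proof}
We start with strategyproofness. An agent who reports nothing gets nothing, and a truthful agent whose opponent reports nothing gets the most she can. So it suffices to show that, when both sets are nonempty, adding items to $X_i$ does not decrease the quota of $i$. This quota is $\max_{\mu\in I}x_i^\mu$ if she is strong, and $\min_{\mu\in I}x_i^\mu$ if she is weak. If she is strong before the addition, she stays strong and $I$ can only grow. If she is weak before and after, $I$ can only shrink. If she changes from weak to strong, then $Z_{i'}/2$ belongs to both the old and the new interval. In each case the claim follows from Lemma \ref{lem:monotone}.

We turn to the welfare $W$, and may assume that both sets are nonempty. Let $\mu$ be the chosen parameter, and drop the superscript $\mu$. Since $\mu\in I$, we have $\mu\le M/2$, and every bundle of the weak agent has value at most $2\mu$. Let $j$ be the leader and $k$ the follower at $\mu$. If $b_k>0$, then some bundle of $j$ with span $x_j$ passes the test $(\mu,b_k)$. By Lemma \ref{lem:exposure}(b),
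\begin{equation}\label{eq:basic}
w_k(x_k)\ge w_k(b_k)-\mu\quad\text{and}\quad W\ge w_k(b_k)+\mu\qquad\text{whenever }b_k>0.
\end{equation}

Fix an optimal solution $O_1\cup O_2$, with $O_1\subseteq X_1$ and $O_2\subseteq X_2$ of values $o_1$ and $o_2$. Assume for contradiction that $W<V^*-M/2$. Then some agent $i$ has $s(O_i)>x_i$. The bundle $O_{i'}$ fits in the other quota, so
\begin{equation}\label{eq:loss}
o_i-w_i(x_i)>M/2\ge\mu.
\end{equation}

We claim that $s(O_i)>b_i$. This is clear if $b_i=0$, and it follows from \eqref{eq:leader} if $i=j$. If $i=k$ and $b_k>0$, then \eqref{eq:basic} and \eqref{eq:loss} give $o_k>w_k(b_k)$, which proves the claim. Hence $O_i$ is not $\mu$-justified. As $o_i>\mu$, its size $t=s(O_i)$ exceeds $\frac12$. Put $d=D_{i'}(t,1-t)$. The failed test and Lemma \ref{lem:exposure}(c) give
\begin{equation}\label{eq:d}
\min\{\mu,\ o_i-\mu\}<d\le Z_{i'}-o_{i'}.
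\end{equation}
There are three cases.

\begin{enumerate}
\item \emph{Agent $i$ is the leader and $o_i\le2\mu$.} Since $x_j<t\le1$, we have $b_k>0$. Thus $b_k\ge\frac12>s(O_k)$, and \eqref{eq:basic} gives $W\ge o_k+\mu\ge V^*-\mu\ge V^*-M/2$, a contradiction.

\item \emph{The leader is strong, and case 1 does not apply.} We first show that $V^*<M+\mu$. If $i=j$, then $o_j>2\mu$, so \eqref{eq:d} gives $d>\mu$ and $o_k<Z_k-\mu\le\mu$. Also $o_j\le M$, which gives the bound. If $i=k$, then $o_k\le2\mu$, so \eqref{eq:d} gives $o_k-\mu<M-o_j$, which is the same bound.

It now suffices to show that $W\ge M/2+\mu$. If $x_j=1$, then $W=M\ge M/2+\mu$. Otherwise, by the choice of $\mu$, the strong agent's quota at $M/2$ is also below $1$. So the weak agent $k$ has an $(M/2)$-justified bundle $B$. It satisfies $v(B)\ge M/2$ and
\[
D_j(\sigma(B),1-\sigma(B))\le v(B)-M/2\le v(B)-\mu\le\mu.
\]
Hence $B$ is also $\mu$-justified, so $b_k>0$ and $w_k(b_k)\ge M/2$. By \eqref{eq:basic}, $W\ge M/2+\mu$, as required.

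\item \emph{The leader is weak, and case 1 does not apply.} Here $Z_j\le2\mu$, so $i=k$. We first show that $W\ge Z_j$. This is clear if $b_k=0$, or if a bundle of $j$ of value $Z_j$ passes the test $(\mu,b_k)$. Otherwise, the failed test and Lemma \ref{lem:exposure}(a) give $w_k(b_k)>\min\{\mu,Z_j-\mu\}=Z_j-\mu$, and then $W>Z_j$ by \eqref{eq:basic}.

It follows from our assumption and \eqref{eq:d} that $V^*>Z_j+M/2\ge o_j+d+M/2$. Therefore
\begin{equation}\label{eq:case3}
d<o_k-M/2\le M/2.
\end{equation}
In particular $d<o_k-\mu$, so \eqref{eq:d} gives $d>\mu$ and $o_j<Z_j-\mu\le\mu$.

By \eqref{eq:case3}, the bundle $O_k$ is $(M/2)$-justified. If the strong agent $k$ were the leader at $M/2$, her quota there would be at least $t>\frac12\ge x_k$, contrary to the choice of $\mu$. So $j$ is the leader at $M/2$, and she has an $(M/2)$-justified bundle of some span $t'\ge t$. Thus $D_k(t',1-t')\le M/2$, and Lemma \ref{lem:exposure}(b) gives
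\[
w_k(\tfrac12)\ge w_k(1-t')\ge w_k(t')-M/2\ge o_k-M/2>d>\mu.
\]
Hence $k$ has a $\mu$-justified bundle, and $b_k\ge\frac12$. Now \eqref{eq:basic} yields
\[
W\ge w_k(\tfrac12)+\mu>o_k-M/2+o_j=V^*-M/2,
\]
a contradiction.\qedhere
\end{enumerate}
\end{proof}

\begin{definition}
SPLIT-OR-SWEEP runs SPLIT with probability $\frac23$ and SWEEP with probability $\frac13$.
\end{definition}

\begin{theorem}\label{thm:two}
For two agents, SPLIT-OR-SWEEP is universally strategyproof and $\frac32$-approximate.
\end{theorem}

\begin{proof}
Both components are strategyproof. By Theorem \ref{thm:split}, the expected welfare is at least $\frac23(V^*-\frac M2)+\frac13M=\frac23V^*$.
\end{proof}

\section{The RANDOM-HURDLE Mechanism}\label{sec:hurdle}

We now consider the one-bad-apple environment, with any number of honest agents. Let $h(r)=w(\bigcup_{i\ge2}X_i,r)$ and $H=h(1)$. Like PACIFY-THE-LIAR \cite{FJ}, and like the permission sets of delegated project choice \cite{AV}, our mechanism gives agent $1$ her favorite among the bundles that the designer is willing to accept. A bundle is acceptable if packing it raises the welfare above $H$ by at least a random fraction of its own value. The reciprocal density used for this fraction is familiar from online search \cite{EFKT}. Algorithm \ref{alg:hurdle} gives the details, with $c=1+\frac1e$.

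\begin{algorithm}[t]
\SetAlgoNoLine
\KwIn{Sets of items $X_1,\ldots,X_n$}
draw $\tau\in[e^{-c},1]$ with density $1/(c\tau)$\;
call a bundle $B$ of agent $1$ \emph{admissible} if $v(B)+h(1-s(B))\ge H+\tau v(B)$\;
let $B$ be a most valuable admissible bundle\;
\Return $B$ together with a most valuable set of honest items of size at most $1-s(B)$\;
\caption{RANDOM-HURDLE}\label{alg:hurdle}
\end{algorithm}

The empty bundle is always admissible, so the mechanism is well defined.

\begin{theorem}\label{thm:hurdle}
In the one-bad-apple environment, RANDOM-HURDLE is universally strategyproof and $(1+\frac1e)$-approximate.
\end{theorem}

\begin{proof}
For fixed $\tau$, the admissibility of a bundle does not depend on the other items of agent $1$. Hiding items only removes admissible bundles, so it cannot help her.

The welfare is always at least $H$, so assume that $V^*>H$. Let $O$ be the bundle of agent $1$ in an optimal solution, and let $o=v(O)>0$. Put
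\[
y=\frac{V^*-H}{o},\qquad z=1-\frac Ho,\qquad\tau_0=e^{-c}.
\]
Since $o\le V^*\le o+H$, we have $z\le y\le1$. If $\tau\le y$, then $O$ is admissible and the chosen bundle has value at least $o$. The welfare is then at least $\max\{H+\tau o,\ o\}=H+o\max\{\tau,z\}$. Let
\[
J=\int_{\tau_0}^{y}\frac{\max\{\tau,z\}}{\tau}\,d\tau
\]
if $y\ge\tau_0$, and let $J=0$ otherwise. Then $c$ times the expected welfare is at least
\[
cH+oJ=H+o\bigl((c-1)(1-z)+J\bigr).
\]
As $V^*=H+oy$, it remains to show that $(c-1)(1-z)+J\ge y$.

If $z\le\tau_0$, then $J\ge y-\tau_0$, so
\[
(c-1)(1-z)+J-y\ge(c-1)(1-\tau_0)-\tau_0=\tfrac1e-ce^{-c}\ge0.
\]
If $z>\tau_0$, then $J=z(\ln z+c)+y-z$, so
\[
(c-1)(1-z)+J-y=\tfrac1e+z\ln z\ge0.
\]
Both final inequalities hold because $xe^{-x}\le\frac1e$ for all $x\ge0$.
\end{proof}

\section{Lower Bounds}\label{sec:lb}

Both constructions use two agents. If $n>2$, the other agents own nothing.

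In the first construction both agents are manipulative. Together they can fill the knapsack, while either one alone can fill only about two thirds of it. We show that on some profile their probabilities of being served add up to barely more than $1$.

\begin{theorem}\label{thm:lb}
If at least two agents are manipulative, then no SD-strategyproof mechanism is $\alpha$-approximate with $\alpha<\frac32$. This holds even if only profiles with unit densities are allowed.
\end{theorem}

\begin{proof}
Fix an SD-strategyproof mechanism, an integer $m\ge6$, and numbers
\[
\tfrac13<y_1<y_2<\cdots<y_m<\tfrac13+\tfrac1m.
\]
For $t=1,\ldots,m$, let $a_t$ be an item of agent $1$ with size and value $1-y_t$, and let $b_t$ be an item of agent $2$ with size and value $y_t$. Define
\[
A_t=\{a_1,\ldots,a_t\},\qquad B_t=\{b_t,\ldots,b_m\},\qquad{\bf X}^t=(A_t,B_t).
\]
The optimal value of ${\bf X}^t$ is $1$, attained by $\{a_t,b_t\}$. Let $p_t=\Pr[u_1({\bf X}^t)>0]$ and $q_t=\Pr[u_2({\bf X}^t)>0]$.

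For $t<m$, consider the profile ${\bf Y}=(A_{t+1},B_t)$. Agent $1$ can turn it into ${\bf X}^t$ by hiding $a_{t+1}$, and every item of $A_t$ is worth at least $1-y_t$. Agent $2$ can turn it into ${\bf X}^{t+1}$ by hiding $b_t$, and every item of $B_{t+1}$ is worth at least $y_{t+1}$. SD-strategyproofness therefore gives
\[
\Pr[u_1({\bf Y})\ge1-y_t]\ge p_t,\qquad\Pr[u_2({\bf Y})\ge y_{t+1}]\ge q_{t+1}.
\]
With unit densities the welfare never exceeds $1$. Since $1-y_t+y_{t+1}>1$, these two events are disjoint, and so $p_t+q_{t+1}\le1$. Summing over $t<m$ and adding $q_1+p_m\le2$, we get
\[
\sum_{t=1}^m(p_t+q_t)\le m+1.
\]
Hence $p_t+q_t\le1+\frac1m$ for some $t$.

The knapsack holds at most one item of agent $1$ and at most two items of agent $2$. So neither agent ever receives more than $\frac23+\frac2m$. The expected welfare on ${\bf X}^t$ is thus at most $(1+\frac1m)(\frac23+\frac2m)$, which tends to $\frac23$ as $m\to\infty$.
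\end{proof}

On these profiles the larger stand-alone optimum $M$ tends to $\frac23$. So the factor $\frac12$ in the additive guarantee of Theorem \ref{thm:split} cannot be lowered either.

Cembrano, Klimm and Knaack \cite[Theorem 4.11]{CKK} prove that, for unit densities and any number of agents, there is a universally strategyproof mechanism with expected welfare at least $\frac23V^*$. Together with Theorems \ref{thm:two} and \ref{thm:lb}, this determines two optimal ratios.

\begin{corollary}\label{cor:tight}
For two manipulative agents with arbitrary items, and for $n\ge2$ manipulative agents with unit densities, the optimal ratio is exactly $\frac32$. This holds both among SD-strategyproof mechanisms and among universally strategyproof mechanisms.
\end{corollary}

In the second construction only agent $1$ is manipulative. She acquires smaller and smaller items of slowly decreasing value. Any probability given to an early item remains committed to that item or to a still earlier one. The mechanism thus faces an online search problem in the sense of \cite{EFKT}, and our calculation follows the usual pattern for such problems. The constant $1+\frac1e$ also appears in the lower bound of Han, Kawase and Makino \cite{HKM} for randomized online knapsack with removal, although we do not use that result.

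\begin{theorem}\label{thm:lbone}
In the one-bad-apple environment, no SD-strategyproof mechanism is $\alpha$-approximate with $\alpha<1+\frac1e$.
\end{theorem}

\begin{proof}
Fix an SD-strategyproof $\alpha$-approximate mechanism and an integer $m\ge2$, and let $\lambda=\frac{e}{e-1}$. Agent $2$ is honest and owns $m$ items, each of size $\frac1{3m}$ and value $\frac1m$. For $t=0,\ldots,m$, let $a_t$ be an item of size $1-\frac t{3m}$ and value $\lambda-\frac t{m^2}$. Let ${\bf X}^t$ be the profile in which agent $1$ owns $\{a_0,\ldots,a_t\}$.

At most one item of agent $1$ can be packed. A solution with none of them has value at most $1$. Item $a_t$ leaves room for exactly $t$ honest items, so the best solution containing it has value $1+g_t$, where
\[
g_t=\lambda-1+\frac{t(m-1)}{m^2}.
\]
These numbers increase in equal steps from $g_0=\lambda-1$ to $g_m=\lambda-\frac1m$.

For $r\le t$, let $P_t(r)$ be the probability that one of $a_0,\ldots,a_r$ is packed on ${\bf X}^t$, and let $F_r=P_r(r)$. The values of the items $a_t$ strictly decrease, so $P_t(r)=\Pr[u_1({\bf X}^t)\ge v(a_r)]$. Agent $1$ can turn ${\bf X}^t$ into ${\bf X}^r$ by hiding items, and hence $P_t(r)\ge F_r$. Summing by parts, the expected welfare on ${\bf X}^t$ is at most
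\[
1+P_t(t)g_t-\sum_{r<t}P_t(r)(g_{r+1}-g_r)\le1+G_t,\qquad\text{where }G_t=F_tg_t-\sum_{r<t}F_r(g_{r+1}-g_r).
\]
The approximation guarantee therefore implies
\begin{equation}\label{eq:G}
G_t\ge\frac{1+g_t}{\alpha}-1.
\end{equation}

We have $G_0=F_0g_0$ and $G_t-G_{t-1}=(F_t-F_{t-1})g_t$. Thus
\[
1\ge F_m=\frac{G_0}{g_0}+\sum_{t=1}^m\frac{G_t-G_{t-1}}{g_t}.
\]
Since $g_t$ is positive and increasing, every $G_t$ has a positive total coefficient on the right. We may therefore substitute \eqref{eq:G}, which gives
\[
1\ge\frac{\lambda/\alpha-1}{\lambda-1}+\frac1\alpha\sum_{t=1}^m\frac{g_t-g_{t-1}}{g_t}.
\]
The first term equals $\frac e\alpha-(e-1)$. As $m\to\infty$, the sum tends to $\ln\frac{\lambda}{\lambda-1}=1$. We conclude that $e\ge\frac{e+1}{\alpha}$, that is, $\alpha\ge1+\frac1e$.
\end{proof}

Combining Theorems \ref{thm:hurdle} and \ref{thm:lbone} with Corollary \ref{cor:tight} gives the exact cost of a second manipulative agent.

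\begin{corollary}
For $n=2$, the optimal ratio is $1+\frac1e$ if one known agent is manipulative, and $\frac32$ if both are. This holds both among SD-strategyproof mechanisms and among universally strategyproof mechanisms.
\end{corollary}

\section{Future Research}\label{sec:future}

For three or more manipulative agents with arbitrary densities, the optimal ratio of a universally strategyproof mechanism lies between $\frac32$ and $2$, and we have not determined it. The case of two manipulative agents together with honest ones is a natural next step. In every environment where we know the optimal ratio, SD-strategyproofness and universal strategyproofness give the same answer, and we do not know whether this holds in general. Finally, our mechanisms search over all bundles. It would be useful to know how closely their ratios can be approached in polynomial time with the same incentive guarantees.

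\end{document}
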